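\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\sse}{\operatorname{sse}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Complexity of Long-term Node Roles:\\ Hardness and Approximation of Eigenvector Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node roles can be extracted from a network by searching for the partition into $k$ classes that is closest to being equitable. Scholkemper and Schaub proposed a short-term and a long-term cost for this task. They proved the former NP-hard and stated that the latter, in the entrywise $\ell_1$ norm, is minimized by running $k$-means on the dominant eigenvector.
We show that minimizing this long-term cost is NP-hard already for two roles on unweighted graphs, although it is a clustering problem on the real line. We then determine what can be achieved instead on connected, non-bipartite, undirected graphs with edge weights. The worst-case approximation ratio of $k$-means is $\Theta(\sqrt n)$, and that of the best thresholding of the eigenvector is exactly $2$. Given the eigenvector, there is a polynomial-time approximation scheme for arbitrary $k$ and a fully polynomial one for fixed $k$. There is no fully polynomial scheme for arbitrary $k$ unless $\mathrm P=\mathrm{NP}$. In the $\ell_2$ norm, a threshold is optimal for two roles, whereas every fixed $k\ge3$ is NP-hard on weighted graphs.
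\end{abstract}

\section{Introduction}
A large network is easier to understand once its nodes are grouped into a few roles. Equitable partitions (EPs) make this idea precise: nodes of the same class must have equally many neighbors in each class. Since an exact EP with few classes rarely exists, one looks for partitions that are nearly equitable.

Scholkemper and Schaub~\cite{SS} turned this into an optimization problem with a depth parameter $d$. At depth one, their \emph{short-term} cost compares direct neighborhoods, and they show that minimizing it is NP-hard. As $d\to\infty$ one obtains the \emph{long-term} cost, which sees the graph only through its dominant eigenvector. Their Theorem~4.1 states that, in the $\ell_1$ norm, a minimizer of this cost can be computed from the eigenvector in time $\mathcal O(nk+n\log n)$. The algorithm, called \emph{EV-based clustering}, is one-dimensional $k$-means. This suggests that role extraction becomes easy if one looks deep enough into the graph.

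In this paper we ask how much of this tractability is available. The calculation in~\cite{SS} correctly reduces the long-term cost to the sum of the \emph{absolute} deviations of the eigenvector entries from their class \emph{means}. Its last step identifies this sum with the $k$-means objective. However, the sum is neither the $k$-means nor the $k$-medians objective, and we prove that no other polynomial-time algorithm repairs the theorem unless $\mathrm P=\mathrm{NP}$. The reason is that outliers on opposite sides of a class cancel in its mean. An optimal partition must therefore balance outliers against each other, which is a packing problem.

\paragraph{Related Literature}
Other relaxations of EPs fix a tolerance and seek few classes~\cite{KS,RAwR,BVM}. They constrain direct neighborhoods only. We are not aware of an earlier hardness result or approximation scheme for the long-term cost.

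On the line, $k$-means and $k$-medians have optimal solutions whose classes are intervals, and both are solved by dynamic programming~\cite{Wu,GLM}. Stamm and Schaub~\cite{StS} study this interval property for a range of cost functions. That it can fail for absolute deviations from the mean is elementary, and we do not claim this observation as new. The closest analogue of our results concerns minimum-load $k$-facility location, where the largest total distance served by one facility is minimized. Ahmadian et al.~\cite{ABF} showed that on the line this problem is strongly NP-hard and has a polynomial-time approximation scheme (PTAS). Our objective instead adds up, over all classes, the larger of the loads from the left and from the right, so that classes at many different scales contribute. Our PTAS uses Arora's shifted dissection~\cite{Ar}, the packing of divisible sizes~\cite{CGJ}, a rounding in the spirit of linear grouping~\cite{FL}, and a counting argument of the kind used by Chekuri and Khanna~\cite{CK}.

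\paragraph{Contribution}
All graphs below are undirected, connected and non-bipartite, and algorithms receive the dominant eigenvector. The first three items concern the $\ell_1$ norm.
\begin{itemize}
\item We show that, on weighted graphs, EV-based clustering has worst-case ratio $\Theta(\sqrt n)$ and the best thresholding of the eigenvector has worst-case ratio exactly $2$ (Theorem~\ref{thm:threshold}).
\item We prove that minimizing the long-term cost is NP-hard for $k=2$ on unweighted graphs (Theorem~\ref{thm:two}). On weighted graphs of rank one, this holds for every fixed $k\ge2$ and at every depth (Theorem~\ref{thm:many}).
\item We give a PTAS for arbitrary $k$ and a fully polynomial scheme (FPTAS) for fixed $k$ (Theorem~\ref{thm:ptas}). An FPTAS for arbitrary $k$ would imply $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:many}).
\item We show that in the $\ell_2$ norm, the default norm of~\cite{SS}, the problem is easy for $k=2$ and NP-hard on weighted graphs for every fixed $k\ge3$ (Theorem~\ref{thm:l2}).
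\end{itemize}

\section{Notation and Preliminaries}
\noindent\textbf{Graphs.}
A graph on the nodes $\{1,\dots,n\}$ is given by a symmetric non-negative matrix $A$. It is \emph{simple} if it is unweighted and has no self-loops. We assume throughout that graphs are connected and non-bipartite. Then the largest eigenvalue $\rho$ has a unique positive unit eigenvector $v$, and $A^t/\rho^t\to vv^\top$. A \emph{rank-one graph} has $A=xx^\top$ for a positive vector $x$, which is its dominant eigenvector.

\smallskip\noindent\textbf{Matrices.}
The $\ell_1$ norm of a matrix is the sum of the absolute values of its entries, as in the proof of~\cite[Theorem~4.1]{SS}. The $\ell_2$ norm may be read as the Frobenius or the spectral norm, which agree on matrices of rank one.

\smallskip\noindent\textbf{Partitions.}
A partition $\mathcal C=(C_1,C_2,\dots)$ has at most $k$ classes. Its indicator matrix is $H$, and $HH^\dagger$ is the projection that averages a vector over each class. For a vector $x$ and a set $C$ of nodes, let $\mu(C)$ be the mean of $x$ on $C$ and let $\dev(C)=\sum_{i\in C}|x_i-\mu(C)|$. We write
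\[
\dev(\mathcal C)=\sum_j\dev(C_j),\qquad
\sse(\mathcal C)=\sum_j\sum_{i\in C_j}(x_i-\mu(C_j))^2,\qquad
Q(\mathcal C)=\sum_j\Big(\sum_{i\in C_j}x_i\Big)^2 .
\]

\subsection{The Long-term Cost}
The cost at depth $d$ is defined in~\cite{SS} as
\[
\Gamma_{d}(A,H)=\sum_{t=1}^d\rho^{-t}\,\big\|(\mathbb I-HH^\dagger)A^tH\big\| .
\]
This sum diverges as $d\to\infty$ unless $v$ is constant on every class. As in the proof given in~\cite{SS}, the \emph{long-term cost} is therefore the limit of the summands:
\[
\Gamma_\infty(A,H)=\lim_{d\to\infty}\tfrac1d\,\Gamma_d(A,H)=\big\|(\mathbb I-HH^\dagger)v\,v^\top H\big\| .
\]
On a rank-one graph $\Gamma_d=d\,\Gamma_\infty$ for every $d$. Our results for such graphs thus hold at every depth, however the limit is interpreted.

The norm of an outer product is the product of the norms of its factors. Hence, with $x=v$,
\begin{equation}\label{eq:cost}
\Gamma_\infty=\|v\|_1\dev(\mathcal C)\quad\text{in the $\ell_1$ norm},\qquad
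\Gamma_\infty^2=\sse(\mathcal C)\,Q(\mathcal C)\quad\text{in the $\ell_2$ norm}.
\end{equation}
We therefore work with $\dev$ and $\sse\cdot Q$, and scale the eigenvector as convenient. Note that $\dev$ is also invariant under adding a constant to all entries.

\section{Thresholds vs.\ Optimal Roles}
A \emph{threshold partition} is one whose classes can be ordered so that no entry of a class exceeds an entry of a later class. EV-based clustering returns such a partition. The following lemma explains why this need not be optimal.

\begin{lemma}\label{lem:basic}
Let $C$ be a non-empty set of nodes and $c\in\mathbb R$. Put $P^+=\sum_{i\in C}\max(x_i-c,0)$, $P^-=\sum_{i\in C}\max(c-x_i,0)$ and $b=P^+-P^-$.
\begin{enumerate}
\item[(i)] $\dev(C)\le P^++P^-+|b|=2\max(P^+,P^-)$, with equality for $c=\mu(C)$.
\item[(ii)] If at least $(1-\eta)|C|$ entries of $C$ equal $c$, then $\dev(C)\ge P^++P^-+(1-2\eta)|b|$.
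\item[(iii)] $\dev(C)$ is at least the difference of any two entries of $C$. Replacing $x$ by $x'$ changes $\dev(\mathcal C)$ by at most $2\|x-x'\|_1$ for every partition $\mathcal C$.
\end{enumerate}
\end{lemma}

Thus a class pays only for its heavier side. Once it contains a low outlier, it can take a high one almost for free. For example, consider the rank-one graph with
\[
x=(1,\,5,5,5,5,\,7,7,7,7,\,11),\qquad k=2 .
\]
Cutting after the first $1,\dots,5$ entries gives $\dev=\frac{112}9,\frac{29}2,\frac{40}3,\frac{40}3,\frac{64}5$, and the other cuts are symmetric to these. The classes $\{1,5,5,5,5,11\}$ and $\{7,7,7,7\}$ give $\frac{34}3$, which is smaller than all of them. This better partition assigns the same role to the least and the most central node. The possible loss is as follows.

\begin{theorem}\label{thm:threshold}
Consider the long-term cost in the $\ell_1$ norm.
\begin{enumerate}
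\item[(a)] The best threshold partition is within a factor $2$ of the optimum. No smaller constant is valid, even for rank-one graphs with $k=2$ or for simple graphs with $k=3$.
\item[(b)] EV-based clustering is within a factor $\sqrt n$ of the optimum. There are rank-one graphs on which, for $k=2$, it loses a factor $\Omega(\sqrt n)$.
\end{enumerate}
\end{theorem}

All proofs are given in the supplementary material.

\section{The Complexity of the Long-term Cost}
We now turn from particular algorithms to the problem itself.

\subsection{Optimizing the $\ell_1$ Cost}

\begin{theorem}\label{thm:two}
Computing a minimizer of the $\ell_1$ long-term cost is NP-hard for $k=2$ on simple graphs. This remains true if the classes must be unions of classes of the coarsest EP.
\end{theorem}

The second sentence covers a restriction that is imposed in~\cite{SS} to give symmetric nodes the same role. The proof builds a graph in which optimality forces a class to balance its outliers as well as possible. Pendant paths of slightly different lengths write an exact cover instance into exponentially small digits of these outliers. Superpolynomial precision cannot be avoided here, because there is an FPTAS for fixed $k$. With edge weights, or with more classes, a direct reduction from number partitioning is available.

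\begin{theorem}\label{thm:many}
Consider the $\ell_1$ norm.
\begin{enumerate}
\item[(a)] For every fixed $k\ge2$ and every $d\in\{1,2,\dots,\infty\}$, minimizing $\Gamma_d$ is NP-hard on rank-one graphs.
\item[(b)] If $k$ is part of the input, then minimizing $\Gamma_\infty$ has no FPTAS, even on simple graphs, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

In (a), any column of $A$ is a dominant eigenvector, so the difficulty does not lie in computing it.

\subsection{Approximating the $\ell_1$ Cost}
These lower bounds cannot be strengthened to a constant factor unless $\mathrm P=\mathrm{NP}$. In particular, the factor $2$ of thresholding can be beaten in polynomial time.

\begin{theorem}\label{thm:ptas}
Given the dominant eigenvector, any $k$, and $0<\varepsilon\le\frac12$, a partition whose $\ell_1$ long-term cost is at most $1+\varepsilon$ times the optimum can be computed with
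\[
\min\Big\{(n/\varepsilon)^{\mathcal O(k)},\ (n/\varepsilon)^{\mathcal O(\varepsilon^{-3}\log(1/\varepsilon))}\Big\}
\]
arithmetic operations and comparisons.
\end{theorem}

The second bound is the substantial one. The classes centered in a short interval may use entries at $\Theta(\log n)$ different distance scales for balancing. A dynamic program that counts these entries at each scale has $n^{\Theta(\log n)}$ states. However, the room reserved for one distant entry can also be filled by two entries at half the distance. It thus suffices to store a \emph{cumulative} profile over the scales. This profile is monotone, and after rounding there are only polynomially many such profiles.

\subsection{Optimizing the $\ell_2$ Cost}
One may hope that the $\ell_2$ norm leads back to $k$-means. By~\eqref{eq:cost}, it introduces the additional factor $Q$, which favors classes of equal total centrality. This factor makes the problem hard from three classes on.

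\begin{theorem}\label{thm:l2}
Consider the $\ell_2$ norm.
\begin{enumerate}
\item[(a)] For $k=2$, some threshold partition minimizes $\Gamma_\infty$. It can be found from the dominant eigenvector with $\mathcal O(n\log n)$ operations.
\item[(b)] For every fixed $k\ge3$ and every $d\in\{1,2,\dots,\infty\}$, minimizing $\Gamma_d$ is NP-hard on rank-one graphs.
\end{enumerate}
\end{theorem}

EV-based clustering is exact for a third, mixed norm. Under $\|B\|=(\sum_i(\sum_j|B_{ij}|)^2)^{1/2}$, the long-term cost equals $\|v\|_1\sqrt{\sse(\mathcal C)}$. The optimality claim of~\cite{SS} is correct with this norm in place of $\ell_1$.

\section{Conclusion}
The long-term cost reduces role extraction to one dimension, but it remains hard to minimize. On weighted graphs, NP-hardness begins at two roles in the $\ell_1$ norm and at three roles in the $\ell_2$ norm. In the $\ell_1$ norm the problem has a PTAS, and any guarantee better than $2$ requires roles that are not intervals of eigenvector centrality.

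\paragraph{Limitations}
Our lower bounds are worst-case statements. They do not bear on the empirical performance of EV-based clustering reported in~\cite{SS}. The PTAS is too slow for practical use, where the best threshold partition is the natural choice. For the $\ell_2$ norm, our hardness proof uses edge weights, and we have not determined the approximability for $k\ge3$.

\newpage
\section*{Supplementary Material}
\appendix
Except in Appendix~\ref{app:l2}, the \emph{cost} of a class or partition is its value of $\dev$. Notation introduced in an appendix is local to it.

\section{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Write $\mu=\mu(C)$, so that $|b|=|C|\,|\mu-c|$. Summing $|x_i-\mu|\le|x_i-c|+|\mu-c|$ over $C$ gives (i). For (ii), an entry equal to $c$ has $|x_i-\mu|=|x_i-c|+|\mu-c|$, and every other entry has $|x_i-\mu|\ge|x_i-c|-|\mu-c|$. The first part of (iii) is the triangle inequality. The second holds because $\dev(\mathcal C)=\|x-HH^\dagger x\|_1$ and averaging does not increase the $\ell_1$ norm.
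\end{proof}

\section{Realizing Integer Vectors in Simple Graphs}
\begin{lemma}\label{lem:real}
Let $z_1,\dots,z_n$ be positive integers with sum $D\ge2$. In time polynomial in $D$, one can construct a simple graph on $n+6D^2$ nodes whose suitably scaled dominant eigenvector $x$ is related to $y=(z_1,\dots,z_n,\rho,\dots,\rho)$ as follows.
\begin{enumerate}
\item[(i)] The costs of any partition under $x$ and under $y$ differ by at most $1$, and $y_i<y_j$ implies $x_i<x_j$.
\item[(ii)] Under $y$, a class that contains both one of the first $n$ nodes and one of the others costs more than $2D+3$. Every partition of $z$ costs at most $2D$.
\end{enumerate}
Hence the optimum for $x$ with $k+1$ classes is within $1$ of the optimum for $z$ with $k$ classes.
\end{lemma}
\begin{proof}
Take a clique on $R=6D^2$ new nodes, so that $\rho\ge R-1$. Join node $i\le n$ to $z_i$ clique nodes, using disjoint sets for different $i$. Scale $x$ so that its sum over the clique is $\rho(\rho+1)$. By the eigenvalue equation, a clique node has entry $\rho+x_i/(\rho+1)$ if it is joined to $i$, and entry $\rho$ if it is joined to no $i\le n$. The equation at $i$ then gives
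\[
x_i=z_i+\frac{z_i^2}{\rho(\rho+1)-z_i}\le z_i+\frac{z_i^2}{R}\le2z_i .
\]
Thus $x_i$ increases with $z_i$ and is less than $\rho$, and $\|x-y\|_1\le3\sum_iz_i^2/R\le\frac12$. Now (i) follows from Lemma~\ref{lem:basic}(iii). So does the first part of (ii), as $\rho-D>2D+3$. The second part is Lemma~\ref{lem:basic}(i) with $c=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
(a) Take the class means of an optimal partition and reassign every entry to a nearest mean, breaking ties to the left. This gives a threshold partition in which the total distance to the old means is at most $\OPT$. By Lemma~\ref{lem:basic}(i), its cost is at most $2\,\OPT$.

For the lower bound let $a\ge2$ be an integer. Take one entry $-a$, one entry $a$, and $4a$ entries of each of the values $-1$ and $1$. Adding $a+1$ makes all of them positive integers. The partition in which the entries $1$ form one of the two classes costs at most $2a+2$, by Lemma~\ref{lem:basic}(i) with $c=-1$.

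Now consider a threshold partition with at most two classes. If one class contains at least $2a$ entries of each of the values $\pm1$, it costs at least $4a$. Otherwise there are two classes, and each contains at least $2a$ entries $\pm1$ and exactly one of $\pm a$. Both means then lie in $[-\frac32,\frac32]$, so each class costs at least $2(a-\frac32)$ by the equality in Lemma~\ref{lem:basic}(i). The ratio is therefore at least $(4a-6)/(2a+2)$. Lemma~\ref{lem:real} gives simple graphs with $k=3$ and ratio at least $(4a-7)/(2a+3)$. Both ratios tend to $2$.

(b) Let $\mathcal C$ minimize $\sse$ and let $\mathcal C^*$ minimize $\dev$. Then
\[
\dev(\mathcal C)\le\sqrt{n\sse(\mathcal C)}\le\sqrt{n\sse(\mathcal C^*)}\le\sqrt n\,\dev(\mathcal C^*).
\]
For the lower bound take, up to translation, $a^2$ entries of each of the values $\pm1$ and one entry $2a+2$. Isolating the last entry gives $\sse=2a^2$, whereas every other partition into at most two classes has $\sse\ge(2a+1)^2/2>2a^2$. So $2$-means isolates it and pays $\dev=2a^2$. Grouping it with the entries $1$ costs at most $2(2a+1)$. The ratio is at least $a^2/(2a+1)=\Omega(\sqrt n)$.
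\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\begin{proof}
We reduce from \textsc{exact cover by 3-sets}, which is NP-complete~\cite{GJ}. We are given $m\ge r$ distinct $3$-subsets of $U=\{1,\dots,q\}$, where $q=3r$, and must decide whether $r$ of them cover $U$.

\smallskip\textit{Construction.}
Put $\lambda_e=2q+e$ for $e\in U$, and
\[
L=\sum_{e\in U}(2\lambda_e+1),\qquad \Lambda=2L(m+9r),\qquad \kappa=100\Lambda,\qquad c=6\kappa,\qquad g=15\kappa .
\]
Let $N$ be a multiple of $g$. In this proof, $o(1)$ denotes a quantity of absolute value at most $p(m)/\sqrt N$ for a fixed polynomial $p$. An $N$ that is polynomial in $m$ therefore makes all these terms as small as we need.

Start with a clique of $g$ \emph{hubs}, indexed by $\mathbb Z_g$. Add the following three kinds of nodes. Each carries two pendant paths for every $e\in U$. Unless stated otherwise, one is \emph{short}, with $\lambda_e$ nodes, and one is \emph{long}, with $\lambda_e+1$ nodes.
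\begin{itemize}
\item $N$ \emph{anchors}. For each of the $g$ cyclic intervals of $c$ hubs, $N/g$ anchors are joined to that interval.
\item $9r$ \emph{counterweights}. For each residue class modulo $3$, there are $3r$ counterweights joined to its $5\kappa$ hubs. One of these $3r$ is \emph{marked}, and all its paths are short.
\item $m$ \emph{set nodes}. The node of a set $S$ is joined to all hubs. For $e\in S$, both of its paths are long.
\end{itemize}
Finally, attach $NL-g$ \emph{leaves} to the hubs, equally many to each. The graph is simple, connected and non-bipartite. We call the path nodes and the leaves \emph{low}. The number of path nodes lies between $NL$ and $NL+\Lambda$.

\smallskip\textit{The eigenvector.}
The square of $\rho$ lies between the maximum degree and twice the number of edges. So $1/\rho=o(1)$ and $g\rho/N=o(1)$. Rotating $\mathbb Z_g$ extends to an automorphism, so all hubs have the same entry.

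Define $\gamma_0=0$ and $\gamma_{j+1}=1/(\rho-\gamma_j)$, so that $1/\rho\le\gamma_j\le2/\rho$ for $j\ge1$. By induction, if a path with $j$ nodes hangs from a node with entry $z$, then its first node has entry $\gamma_jz$. The differences $\delta_j=\gamma_{j+1}-\gamma_j$ satisfy $\delta_0=1/\rho$ and $\delta_j=\gamma_{j+1}\gamma_j\delta_{j-1}$. Hence $\rho^{-2j-1}\le\delta_j\le(2/\rho)^{2j+1}$.

Scale the eigenvector $x$ so that the hubs have entry $\sigma=\rho-\sum_e(\gamma_{\lambda_e}+\gamma_{\lambda_e+1})=\rho-o(1)$. Put $\xi_e=\delta_{\lambda_e}/\sigma$ and $\xi(S)=\sum_{e\in S}\xi_e$. For $\rho\ge16$,
\begin{equation}\label{eq:digits}
0<\xi_{e+1}\le4\rho^{-2}\xi_e,\qquad \xi_1^2/\xi_q\le(2/\rho)^{8q+6}\rho^{6q+1}\le64\rho^{-5}.
\end{equation}
A node that is joined to $z$ hubs and has the default paths satisfies $\sigma x_i=z\sigma$. Lengthening one of its paths for $e$ lowers the coefficient on the left by $\sigma\xi_e$, and shortening one raises it by the same amount. This gives the entries in the table below. The last two columns list the \emph{prices}
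\[
p_0(z)=|z-\tfrac12|,\qquad p_1(z)=|z-c|+\tfrac23(z-c)
\]
of these entries, up to $o(1)$.
\begin{center}
\begin{tabular}{llll}
\toprule
node & entry & $p_0$ & $p_1$\\
\midrule
path node & $o(1)$ & $1/2$ & $2\kappa$\\
leaf & $\sigma/\rho=1-o(1)$ & $1/2$ & $2\kappa-1/3$\\
hub & $\sigma$ & $\sigma-1/2$ & $5(\sigma-c)/3$\\
anchor & $6\kappa$ & $6\kappa-1/2$ & $0$\\
counterweight & $5\kappa$, or $5\kappa/(1+\xi(U))$ if marked & $5\kappa-1/2$ & $\kappa/3$\\
node of the set $S$ & $15\kappa/(1-\xi(S))$ & $15\kappa-1/2$ & $15\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\smallskip\textit{Canonical partitions.}
For a partition $(C_0,C_1)$ let $b=\sum_{i\in C_1}(x_i-c)$. Let $\nu$ be the number of entries of $C_0$ above $\frac12$ minus the number below $\frac12$. By convexity, for every real $z$,
\begin{equation}\label{eq:half}
\sum_{i\in C_0}|x_i-z|\ge\sum_{i\in C_0}p_0(x_i)-\nu\,(z-\tfrac12),
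\end{equation}
with equality if no entry lies between $z$ and $\frac12$.

Call the partition \emph{canonical} if $C_1$ consists of the anchors, the counterweights and exactly $r$ set nodes. All canonical partitions have the same $|C_0|$ and the same $\nu$, with $|\nu|\le\Lambda$, and they have $\mu(C_0)=\frac12+o(1)$. The entries of the set nodes in $C_1$ sum to $b$ plus a constant. So the equality in~\eqref{eq:half} and Lemma~\ref{lem:basic}(i,\,ii) give
\[
\dev(C_0)=K_0-\big(1-\nu/|C_0|\big)\,b,\qquad \dev(C_1)=K_1+b+(1+o(1))|b|,
\]
where $K_0$ and $K_1$ do not depend on the chosen sets. The total cost is $K_0+K_1+(1+o(1))|b|$.

Let $t_e$ be the number of chosen sets that contain $e$. In $b$, the leading terms $9\kappa r$ of the set nodes and $-9\kappa r$ of the counterweights cancel. By~\eqref{eq:digits}, the terms of second order in the $\xi_e$ contribute $o(1)\,\xi_q$. Thus
\[
b=g\sum_{e\in U}(t_e-1)\,\xi_e+o(1)\,\xi_q .
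\]
For an exact cover, $|b|=o(1)\,\xi_q$. Otherwise, by~\eqref{eq:digits}, the term of the smallest $e$ with $t_e\ne1$ dominates the sum, and $|b|\ge\xi_q$. So if an exact cover exists, every cheapest canonical partition exhibits one.

\smallskip\textit{Every optimal partition is canonical.}
Say that low nodes and hubs are \emph{at home} in $C_0$, and anchors and counterweights in $C_1$. Charge a node in $C_j$ the price $p_j(x_i)$. By the table, a node away from home pays at least $\kappa$ more than at home. Let $\Pi$ be the sum of all home prices plus $15\kappa m$. A canonical partition costs the sum of its prices plus $o(1)$. Hence
\[
\OPT\le\Pi+1=(1+o(1))NL\le2NL .
\]
In an optimal partition, at most $NL/\kappa\le N/100$ nodes are therefore at distance $2\kappa$ or more from their class mean. So some anchor lies in a class $C_1$ with mean above $4\kappa$, and some low node lies in a class $C_0$ with mean below $2\kappa+1$. These are the two classes. Anchors in $C_0$ and low nodes in $C_1$ are among the at most $N/100$ exceptions. Consequently, anchors make up at least $9/10$ of $C_1$, and $C_0$ has a median $z\in[0,1]$.

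Let $w$ be the number of nodes away from home, so that $|\nu|\le\Lambda+w$. A median minimizes the sum of distances. So~\eqref{eq:half} and Lemma~\ref{lem:basic}(ii) with $\eta=1/10$ yield
\[
\dev(C_0)\ge\sum_{i\in C_0}p_0(x_i)-\frac{\Lambda+w}2,\qquad
\dev(C_1)\ge\sum_{i\in C_1}p_1(x_i)+\frac2{15}|b| .
\]
The prices add up to at least $\Pi-m+\kappa w$. Comparing with $\OPT\le\Pi+1$ gives
\[
(\kappa-\tfrac12)\,w+\tfrac2{15}|b|\le1+m+\tfrac\Lambda2\le2\Lambda .
\]
Thus $w=0$ and $|b|<\kappa$. If $C_1$ contains $r'$ set nodes, then $b=9\kappa(r'-r)+o(1)$, so $r'=r$. The partition is canonical, and checking whether its $r$ sets cover $U$ decides the instance.

\smallskip\textit{Compatibility with the coarsest EP.}
The vector $x$ is constant on the classes of any EP, because the positive eigenvector of the quotient matrix lifts to a positive eigenvector of $A$. By~\eqref{eq:digits}, distinct sets have distinct values $\xi(S)$. So a canonical partition never separates equal entries, and its classes are unions of classes of the coarsest EP. The restricted problem therefore has the same minimizers.
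\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}
In \textsc{balanced $k$-partition} we are given $kq$ non-negative rationals $a_i$ with sum $\frac12$. We must decide whether they can be split into $k$ groups of $q$ numbers, each with sum $B=1/(2k)$. For $k=2$ and positive numbers, this is the equal-cardinality version of \textsc{partition}, which is NP-complete~\cite[SP12]{GJ}. Hardness extends to every fixed $k\ge2$ by adding $k-2$ numbers equal to the target sum and $(k-2)(q-1)$ zeros, and rescaling. For $q=3$ and variable $k$, the problem contains \textsc{3-partition}. It is then NP-complete even if the numbers have a polynomially bounded common denominator~\cite[SP15]{GJ}.

\begin{proof}
\textit{Construction.}
Let $1/\tau$ be a common denominator of $B$ and the $a_i$. For $j=1,\dots,k$ put
\[
X=3k+3,\quad K_j=q(X-j)+B,\quad T=12qX,\quad Z=2\sum_jK_j,\quad N=\lceil8(Z+1)\rceil+3k(q+T).
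\]
The vector $x$ has one \emph{item} $X+a_i$ for each $i$. For each $j$, it has $N$ \emph{anchors} equal to $j$ and $T$ \emph{counterweights} equal to $j-K_j/T$. Note that $K_j/T\le\frac1{12}$. We claim that $\OPT\le Z$ for a yes-instance and $\OPT\ge Z+\tau$ for a no-instance.

\smallskip\textit{Correctness.}
Given a solution, let $C_j$ consist of the anchors and counterweights of $j$ and the items of the $j$-th group. With $c=j$ we have $P^+=P^-=K_j$, so the cost is $Z$.

Conversely, take a partition of cost less than $Z+\tau\le Z+1$. At most $2(Z+1)$ entries are at distance $\frac12$ or more from their class mean. So for each $j$ some class $C_j$ has $|\mu(C_j)-j|<\frac12$, and these are all $k$ classes. Anchors of $j$ outside $C_j$ are among the exceptional entries. By the choice of $N$, at least three quarters of the entries of $C_j$ equal $j$. Lemma~\ref{lem:basic}(ii) bounds the cost from below by
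\[
\Phi=\sum_j\Big(\sum_{i\in C_j}|x_i-j|+\tfrac12|b_j|\Big),\qquad b_j=\sum_{i\in C_j}(x_i-j).
\]
Move an anchor or counterweight of $j$ from a class $C_{j'}\ne C_j$ to $C_j$. The distance terms drop by at least $|j-j'|-\frac16$, and the other terms rise by at most $\frac12(|j-j'|+\frac16)$. So $\Phi$ decreases, and we may assume that all such moves have been made.

Let $C_j$ contain $q+e_j$ items, whose numbers $a_i$ sum to $A_j$. Then $b_j=e_j(X-j)+A_j-B$. Since $\sum_je_j=0$ and $\sum_jA_j=kB$,
\[
\Phi=\sum_j\big(2K_j+b_j+\tfrac12|b_j|\big)=Z+\sum_j\big(\tfrac12|b_j|-je_j\big).
\]
If $e_j\ne0$, then $|b_j|\ge(2k+2)|e_j|$ and the $j$-th term of the last sum is at least $1$. If $e_j=0$, the term is $\frac12|A_j-B|$. Hence all $e_j$ vanish and $\sum_j|A_j-B|<2\tau$. The differences $A_j-B$ are multiples of $\tau$ with sum zero, so they vanish too. This proves the claim, and (a) follows with $A=xx^\top$.

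\smallskip\textit{No FPTAS.}
Start from \textsc{3-partition} and let $z=(T/\tau)\,x$. This is a positive integer vector with polynomially bounded sum $D$. Its optimum is at most $ZT/\tau$ for a yes-instance and at least $ZT/\tau+T$ for a no-instance. Run an FPTAS on the graph of Lemma~\ref{lem:real} with $k+1$ classes and $\varepsilon=1/(2D+1)$. Under $y$, the output costs at most $\OPT(z)+3\le2D+3$. By Lemma~\ref{lem:real}(ii), it induces a partition of $z$ into at most $k$ classes with the same cost. As $T>3$, this decides the instance.
\end{proof}

\section{Proof of Theorem~\ref{thm:ptas}}
Let $M\ge2$ be a power of two. We compute a partition of cost $(1+\mathcal O(1/M))\,\OPT$, so that a sufficiently large $M=\Theta(1/\varepsilon)$ proves the theorem. We refer to the entries of the eigenvector as \emph{points}.

\subsection{Rounding the Input}
Compute the cost $U$ of the best threshold partition by dynamic programming over the sorted points. If $U=0$ we are done. Otherwise, scale so that $U=nM^2$. By Theorem~\ref{thm:threshold}, $U/2\le\OPT\le U$, so additive errors of $\mathcal O(nM)$ are affordable.

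Shorten every gap between consecutive points that exceeds $3U$ to $3U$. By Lemma~\ref{lem:basic}(iii), a partition that costs less than $3U$ in either instance has no class that straddles such a gap, and so it has the same cost in both. Translate the smallest point to $0$ and round all points down, which changes each cost by at most $2n$. The points are now integers in $[0,3n^2M^2]$.

Round the class means of an optimal partition down to integers, and merge classes whose rounded means coincide. This assigns each point $x_i$ to one of at most $k$ distinct integer \emph{centers} $c_i$. With $P_c^\pm$ as in Lemma~\ref{lem:basic} for the class with center $c$, and $d_i=|x_i-c_i|$, we have
\begin{equation}\label{eq:ref}
\sum_id_i\le Z:=\sum_c2\max(P_c^+,P_c^-)\le\OPT+4n .
\end{equation}

For the first bound of the theorem, enumerate the centers. Then add the points one at a time, recording all attainable values of the at most $2k$ integers $P^\pm_c\le3n^3M^2$. This minimizes $\sum_c2\max(P_c^+,P_c^-)$ in $(nM)^{\mathcal O(k)}$ steps. By Lemma~\ref{lem:basic}(i), the resulting partition costs at most $Z$. The rest of this appendix proves the second bound.

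\subsection{Stocks}
Let $2^{L-1}$ be the least power of two above $3n^2M^3$. A \emph{stock} $X$ is a finite multiset of numbers from $\{1,2,4,\dots,2^L\}$. Its \emph{tail} $T_X(\ell)$ is the sum of its members that are at least $2^\ell$, and its \emph{size} is $T_X(0)$. Write $X\preceq Y$ if $T_X(\ell)\le T_Y(\ell)$ for all $\ell$. This relation is preserved under multiset unions, which we denote by $\uplus$.

Put $R=2M(L+1)$. A stock is \emph{round} if all its tails lie in $\{0,u,\dots,Ru\}$ for some power of two $u$ with $1\le u\le n2^L$.

\begin{lemma}\label{lem:stock}
\begin{enumerate}
\item[(i)] If $X\preceq Y$, then the members of $X$ can be packed into bins whose capacities are the members of $Y$.
\item[(ii)] There are $(nM)^{\mathcal O(\log M)}$ round stocks.
\item[(iii)] For every stock $X$ of size $w\le n2^L$, there are a round stock $Y$ and a sub-multiset $X'\subseteq X$ such that $X'\preceq Y\preceq X$ and $X\setminus X'$ has size at most $w/(M(L+1))$.
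\end{enumerate}
\end{lemma}
\begin{proof}
(i) Pack in decreasing order. When a member $2^\ell$ is to be placed, the free space of each bin of capacity at least $2^\ell$ is a multiple of $2^\ell$. Their total free space is positive, since $T_X(\ell)\le T_Y(\ell)$.

(ii) A stock is determined by its $L+1$ tails, which are non-increasing. For each $u$ there are at most $\binom{R+L+1}{L+1}\le(\mathrm e(2M+1))^{L+1}$ such sequences, and $L=\mathcal O(\log(nM))$.

(iii) Let $u\ge1$ be the least power of two with $Ru\ge w$. If $u=1$, take $X'=Y=X$. Otherwise $u<2w/R=w/(M(L+1))$. Define $T_Y(\ell)=u\lfloor T_X(\ell)/u\rfloor$. If $2^\ell\ge u$, this equals $T_X(\ell)$. So $T_Y(\ell)$ is always a multiple of $2^\ell$, and it is non-increasing in $\ell$. It is therefore the tail of a round stock $Y\preceq X$.

To obtain $X'$, remove the members smaller than $u$ in decreasing order, until the removed sum equals $u$ or none is left. The sum cannot jump over $u$, since both it and $u$ are multiples of the next member. If $2^\ell\ge u$, then $T_{X'}(\ell)=T_Y(\ell)$. Let $2^\ell<u$. If all members in $[2^\ell,u)$ were removed, then $T_{X'}(\ell)$ is a multiple of $u$ not exceeding $T_X(\ell)$. Otherwise $T_{X'}(\ell)=T_X(\ell)-u$. In both cases $T_{X'}(\ell)\le T_Y(\ell)$.
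\end{proof}

\subsection{Plans}
The algorithm tries every shift of the points by an integer in $[0,2^{L-1})$. The shifted points lie in $\{0,\dots,2^L-1\}$. The dyadic intervals $J=\{a_J,\dots,a_J+|J|-1\}$ of this set are called \emph{cells}. They form a binary tree, whose leaves we identify with integers. Two cells of length $2^\ell$ are \emph{close} if they lie in a common cell of length $M^22^\ell$. A \emph{type} is an integer $s$ with $M\le|s|\le2M$.

A \emph{plan} consists of the following data.
\begin{enumerate}
\item A set of at most $k$ leaves, the centers.
\item For each cell $J$ and type $s$, a number $o_J(s)\in\{0,\dots,n\}$ of \emph{orders}. Each asks for one point at the position $a_J+s|J|$. Orders are allowed only if this position is the left end of a cell close to $J$.
\item For each cell $J$ and type $s$, a round stock $Y_J(s)$. If $J$ has children $J'$ and $J''$, we require
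\begin{equation}\label{eq:plan}
Y_J(s)\uplus\{o_J(s)\text{ copies of }|J|\}\ \preceq\ Y_{J'}(s)\uplus Y_{J''}(s).
\end{equation}
For a leaf $c$, let $w_c(s)$ be $o_c(s)$ plus the size of $Y_c(s)$. We require $w_c(s)=0$ unless $c$ is a center.
\item An integer net flow $f_z\in[-n,n]$ from each leaf $z$ to $z+1$, with $f_{-1}=f_{2^L-1}=0$. At each leaf $z$, the number
\[
\#\{\text{points at }z\}+f_{z-1}-f_z-\#\{\text{orders for position }z\}
\]
must be non-negative, and it must be zero unless $z$ is a center.
\end{enumerate}
Informally, a member $2^\ell$ of $Y_J(s)$ is room that a center in $J$ has paid for and that can take a point at signed distance about $s2^\ell$. The \emph{price} of a plan is
\begin{equation}\label{eq:price}
2\sum_z|f_z|+2\sum_c\max\Big(\sum_{s>0}s\,w_c(s),\ \sum_{s<0}|s|\,w_c(s)\Big).
\end{equation}

\begin{lemma}\label{lem:sound}
A plan can be converted in polynomial time into a partition whose cost is at most $1+1/M$ times its price.
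\end{lemma}
\begin{proof}
Decompose the flow into paths. This moves the points by a total distance of $\sum_z|f_z|$, so that each order receives one point and all other points end at centers. Assign the latter points to the centers at which they end.

By Lemma~\ref{lem:stock}(i), each relation~\eqref{eq:plan} gives a packing. Following these packings down the tree assigns each order of a cell $J$, and hence its point, to a leaf $c\in J$. The lengths $|J|$ of all orders of type $s$ assigned to $c$ sum to at most $w_c(s)$. In particular, $c$ is a center. The signed distance from $c$ to the position of such an order is $s|J|-(c-a_J)$. It has the sign of $s$ and absolute value at most $(1+1/M)|s||J|$.

By Lemma~\ref{lem:basic}(i), the resulting partition of the moved points costs at most $1+1/M$ times the second term of~\eqref{eq:price}. By Lemma~\ref{lem:basic}(iii), moving the points back adds at most the first term.
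\end{proof}

\begin{lemma}\label{lem:complete}
For some shift there is a plan of price at most $(1+11/M)Z+2nM$.
\end{lemma}
\begin{proof}
Use the centers of~\eqref{eq:ref}, shifted along with the points. For a point with $d_i\ge M$, define its \emph{level} $\ell_i$ by $M2^{\ell_i}\le d_i<2M2^{\ell_i}$, and put $s_i=\lfloor x_i/2^{\ell_i}\rfloor-\lfloor c_i/2^{\ell_i}\rfloor$. Then $s_i$ is a type, it has the sign of $x_i-c_i$, and $|s_i|2^{\ell_i}\le(1+1/M)d_i$.

Call a point \emph{eligible} if $d_i\ge M$ and the cells of length $2^{\ell_i}$ that contain $x_i$ and $c_i$ are close. The number $M^22^{\ell_i}\le Md_i$ divides $2^{L-1}$. So under a uniformly random shift, closeness fails with probability at most $d_i/(M^22^{\ell_i})<2/M$. Fix a shift for which the distances $d_i$ of the ineligible points sum to at most $nM+2Z/M$.

Process the cells from the leaves upwards, discarding some eligible points on the way. For a cell $J$ of length $2^\ell$ and a type $s$, consider the eligible points with $c_i\in J$, $s_i=s$ and $\ell_i\ge\ell$ that have not been discarded. Let $o_J(s)$ be the number of those with $\ell_i=\ell$. The values $2^{\ell_i}$ of the others form a stock $X$. Apply Lemma~\ref{lem:stock}(iii) to $X$, set $Y_J(s)=Y$, and discard the points that correspond to $X\setminus X'$.

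The points considered at an inner cell $J$ are exactly those of the stocks $X'$ of its two children. So~\eqref{eq:plan} follows from $Y\preceq X$ at $J$ and $X'\preceq Y$ at the children. At a leaf $c$, the number $w_c(s)$ is at most the sum of $2^{\ell_i}$ over the eligible points with $c_i=c$ and $s_i=s$. The second term of~\eqref{eq:price} is therefore at most $(1+1/M)Z$.

The values $2^{\ell_i}$ of all eligible points sum to at most $Z/M$. Each of the $L+1$ layers of the tree discards at most a fraction $1/(M(L+1))$ of this sum. As $d_i<2M2^{\ell_i}$, the distances of the discarded points sum to at most $2Z/M$.

Move each ineligible or discarded point to its center. Every other point has produced one order, for the position $2^{\ell_i}\lfloor x_i/2^{\ell_i}\rfloor$. Move it there, by a distance of at most $d_i/M$. The net flow of these moves is feasible and satisfies $\sum_z|f_z|\le nM+5Z/M$.
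\end{proof}

\begin{lemma}\label{lem:dp}
For each shift, a cheapest plan can be found in $(nM)^{\mathcal O(M^3\log M)}$ steps.
\end{lemma}
\begin{proof}
Give each cell $J$ a label. It consists of all $o_J(s)$ and $Y_J(s)$, the number of centers in $J$, the flows across the two ends of $J$, and the number $r_J\le n$ of orders for position $a_J$ that come from cells of length at least $|J|$. By Lemma~\ref{lem:stock}(ii), there are $(nM)^{\mathcal O(M\log M)}$ possible labels.

The value $r_J$ must equal the number of orders for $a_J$ from cells close to $J$, plus the value $r$ of the parent if $J$ is a left child. Indeed, a longer cell cannot order the left end of a right child. Consistency of the center counts and of the flows, as well as~\eqref{eq:plan}, involves only a cell and its children. Every other condition, and every term of~\eqref{eq:price}, involves a single label.

For each cell $I$, form the \emph{bag} of all cells contained in $I$ that have length at least $|I|/M^2$. A bag has fewer than $2M^2$ cells, and the cells involved in any one condition lie in a common bag. The bags that contain a given cell form a path in the tree. So the bags are a tree decomposition, and dynamic programming over the labelings of the bags finds a cheapest plan within the stated bound.
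\end{proof}

There are $\mathcal O(n^2M^3)$ shifts. Lemmas~\ref{lem:sound}--\ref{lem:dp} and~\eqref{eq:ref} give a partition of cost
\[
(1+\mathcal O(1/M))\,\OPT+\mathcal O(nM)=(1+\mathcal O(1/M))\,\OPT .
\]
For large $M$ this is less than $3U$, also after undoing the rounding of the points. The bound thus carries over to the original instance, which proves Theorem~\ref{thm:ptas}.\qed

\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}
By~\eqref{eq:cost}, we minimize $F=\sse\cdot Q$ for a positive vector $x$. Let $S=\sum_ix_i^2$. If class $j$ has $n_j$ entries with sum $m_j$, then
\[
\sse=S-\sum_jm_j^2/n_j,\qquad Q=\sum_jm_j^2 .
\]

\begin{proof}[Proof of (a)]
Let $x_1\ge\dots\ge x_n$, and put $t_r=x_1+\dots+x_r$ and $W=t_n$. For $0<s<n$ define
\[
E(s,m)=S-\frac{m^2}s-\frac{(W-m)^2}{n-s},\qquad Q(m)=m^2+(W-m)^2 .
\]
The function $E$ is jointly concave. Take a partition into two non-empty classes, and let the class $C$ with the larger mean have size $s$ and sum $m$. Let $r\le s$ be minimal with $t_r\ge m$. Then $m/r\ge(W-m)/(n-r)$. Moreover $E(s,m)\ge E(r,m)$, because $E(\cdot,m)$ is non-decreasing on $(0,nm/W]$.

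\smallskip\textit{Case 1: $r=1$.}
If $1\in C$, then $C=\{1\}$ and we have a threshold partition. Otherwise $m\le x_1\le W-m$, so $Q(x_1)\le Q(m)$. Also $E(1,x_1)\le E(1,m)$, because $E(1,\cdot)$ decreases beyond $W/n$. So isolating $x_1$ is at least as good.

\smallskip\textit{Case 2: $r\ge2$.}
Write $y=x_r$ and $m=t_{r-1}+\theta y$ with $0<\theta\le1$. Split the entry $x_r$ fractionally: give weight $\theta$ to an upper class containing $x_1,\dots,x_{r-1}$, and weight $1-\theta$ to a lower class containing $x_{r+1},\dots,x_n$. The upper class has size $s'=r-1+\theta$ and sum $m$. The two means are $\alpha=m/s'\ge y$ and $\beta=(W-m)/(n-s')\le y$. The weighted squared error is $\hat E=E(s',m)\ge0$.

The upper class contributes at most $\sum_{i<r}(x_i-y)^2\le(m-s'y)^2=m^2(\alpha-y)^2/\alpha^2$ to $\hat E$. The entries of the lower class lie in $(0,y]$, so it contributes at most $(W-m)(y-\beta)$. Using $Q(m)\ge m^2$ and $Q(m)\ge2m(W-m)$, and then $y(\alpha-y)\le\alpha^2/4$ and $m\ge y$, we get
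\[
\frac{2\theta y^2\hat E}{Q(m)}\le\frac{2\theta y^2(\alpha-y)^2}{\alpha^2}+\frac{\theta y^2(y-\beta)}m\le\theta y\,(\alpha-\beta).
\]
On the other hand, since $m/r\ge(W-m)/(n-r)$ and $m/r\ge\theta y$,
\[
E(r,m)-\hat E=(1-\theta)\Big(\alpha\,\frac mr-\beta\,\frac{W-m}{n-r}\Big)\ge(1-\theta)\,\theta y\,(\alpha-\beta).
\]
Together these give $F\ge E(r,m)\,Q(m)\ge\hat E\,\big(Q(m)+2\theta(1-\theta)y^2\big)$.

Let $E_0,Q_0$ and $E_1,Q_1$ be the values of $\sse$ and $Q$ for the cuts after $r-1$ and after $r$ entries. The last bracket equals $(1-\theta)Q_0+\theta Q_1$, and $\hat E\ge(1-\theta)E_0+\theta E_1$ by concavity. The inequality of arithmetic and geometric means yields
\[
F\ge(E_0Q_0)^{1-\theta}(E_1Q_1)^\theta\ge\min(E_0Q_0,E_1Q_1).
\]
So a threshold partition is optimal. After sorting, all cuts can be evaluated from the prefix sums $t_r$.
\end{proof}

\begin{proof}[Proof of (b)]
We reduce from \textsc{balanced $(k-1)$-partition} (Appendix~\ref{app:many}), so that now $B=1/(2(k-1))$. Here $k$ is fixed and $o(1)$ refers to $q\to\infty$, uniformly in the $a_i$. Instances with bounded $q$ are solved by enumeration.

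\smallskip\textit{Construction.}
Let $T=50k^2$. For $t=0,\dots,T$, take $4^t$ \emph{large} entries equal to $2^{-t}$. Their number is $K=(4^{T+1}-1)/3$, their sum is $w=2^{T+1}-1$, and their squares sum to $T+1$. Put $\omega=w/(q+B)$ and add one \emph{item} $\omega(1+a_i)\le2w/q$ for each $i$. The items sum to $(k-1)w$, and their squares sum to $o(1)$. Hence $S=T+1+o(1)$ and
\[
Q=kw^2+\sum_{j=1}^k(m_j-w)^2 ,
\]
where $m_j=0$ for a missing class.

Every non-empty set of large entries satisfies $(\text{sum})^2/\text{size}\le\beta:=w^2/K<3$. To see this, it suffices to consider the $j$ largest entries. Along a run of equal entries, the ratio is convex in $j$. At the end of run $t$ it equals $3(2^{t+1}-1)/(2^{t+1}+1)$, which increases with $t$. By the Cauchy--Schwarz inequality, every class therefore has $m_j^2/n_j\le\beta+o(1)$.

\smallskip\textit{An optimal partition isolates the large entries.}
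Putting the large entries into one class, and any $q$ items into each other class, gives
\begin{equation}\label{eq:l2ref}
F=(T+1-\beta)\,kw^2+o(1).
\end{equation}
Every partition has $\sse\ge T+1-k\beta-o(1)$. So an optimal one satisfies
\[
\sum_j(m_j-w)^2\le\frac{k(k-1)\beta}{T+1-k\beta}\,w^2+o(1)\le\frac3{49}w^2+o(1)<\frac{w^2}{16},
\]
and all $m_j$ exceed $3w/4$. Number the classes so that the large entries in each of $C_1,\dots,C_{k-1}$ sum to at most $w/2$. Each of these classes contains at least $q/8$ items, so $m_j^2/n_j=o(1)$ for $j<k$. Thus
\[
\sse=T+1-m_k^2/n_k+o(1)\ge T+1-\beta-o(1).
\]
Since $Q\ge kw^2$, comparison with~\eqref{eq:l2ref} forces $m_k^2/n_k=\beta+o(1)$ and $m_j=w+o(1)$ for all $j$. Hence $n_k=K$ for large $q$. Any $K$ entries that include an item sum to at most $w-2^{-T}+o(1)$. So $C_k$ is exactly the set of large entries.

\smallskip\textit{Correctness.}
For $j<k$, let $C_j$ contain $n_j=q+e_j$ items, whose numbers $a_i$ sum to $A_j$. Put
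\[
u_j=m_j-w=\omega\,(e_j+A_j-B),\qquad z_j=m_j-n_jw/q=\omega\,(A_j-B-e_jB/q).
\]
With $E^*=S-\beta-(k-1)w^2/q=T+1-\beta+o(1)$ and $V=\sum_{j<k}u_j^2$, we have exactly
\[
F=\Big(E^*-\sum_{j<k}z_j^2/n_j\Big)\big(kw^2+V\big).
\]
Note that $|A_j-B|\le\frac12$. If $e_j=0$, then $z_j=u_j$. Otherwise $|z_j|\le\omega|e_j|\le2|u_j|$. An optimal partition has $n_j\ge q/8$ and $V=o(1)$, and so for large $q$
\[
F\ge(E^*-32V/q)(kw^2+V)\ge E^*kw^2+V .
\]
Finally, $V=0$ holds precisely if $e_j=0$ and $A_j=B$ for all $j<k$, and any such grouping of the items gives $F=E^*kw^2$. So the minimum of $F$ is at most $E^*kw^2$ if and only if we started from a yes-instance. Taking $A=xx^\top$ completes the proof.
\end{proof}

\end{document}
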